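# Understanding the Output Dimension of Maximum Variance Unfolding via Pairwise Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Maximum Variance Unfolding (MVU) need not flatten a flat manifold, which disproves a conjecture of Arias-Castro and Pelletier, and we determine how many dimensions it can require. Every planar domain has an optimal unfolding in $\mathbb R^3$. Two dimensions suffice without holes, while one hole can force three. For domains in $\mathbb R^d$ with $d\ge3$ there is no bound, even among topological balls. The bound of three comes from writing MVU as the zero-temperature limit of a contrastive loss, whose *min player* gives every edge positive importance and whose *max player* performs PCA. More generally, we prove that the rotational dimension of a connected graph $G\ne K_{3,3}$, the worst-case dimension that MVU needs on $G$, lies between the Colin de Verdière number $\mu(G)$ and the van der Holst–Pendavingh number $\sigma(G)$. It is therefore at most 3 exactly when $G$ is planar, and at most 4 exactly when $G$ is linklessly embeddable.

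## 1 Introduction

While MVU (Weinberger et al., 2004) is a standard method of dimension reduction, its objective never asks for low dimension. It spreads the data as far as possible without stretching local distances. Arias-Castro and Pelletier (2013) proved that, on a manifold isometric to a convex domain in $\mathbb R^d$, the large-sample limit of MVU recovers the domain. Recovery can fail without convexity, but they conjectured a *flattening property*: the output should still lie in a $d$-dimensional affine subspace.

In this paper, we study the output dimension through the view of contrastive learning introduced by Tian (2022). There, an entropy-regularized min player assigns an importance $\alpha$ to pairs of samples, and for fixed $\alpha$ a linear max player solves a Principal Component Analysis (PCA) problem. For MVU, the entropy makes $\alpha$ *strictly positive on every edge* of the neighborhood graph. Perron–Frobenius theory then ties the principal eigenspace to the topology of the whole graph.

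We then bound the dimension that this eigenspace contributes. This gives an upper bound on the rotational dimension of every graph. A lower bound matches it up to dimension four, apart from one exceptional graph.

Furthermore, we pass to the continuum and settle the flattening conjecture:

| Smooth domain in $\mathbb R^d$ | Dimensions needed by MVU |
|---|---|
| $d=2$, no holes | 2, with a unique optimum (Thm. 6) |
| $d=2$, any number of holes | at most 3 (Thm. 5), and 3 for some annulus (Thm. 7) |
| $d\ge 3$ | unbounded, even for topological balls (Thm. 8) |

All counterexamples use the uniform distribution.

## 2 Related Work

**Unfolding of manifolds.** Besides the results above, Nayatani (2025) studies variance maximization on Riemannian manifolds and defines an *inflation dimension*, a smooth analogue of the quantity considered here.

**Unfolding of graphs.** The duality between MVU and Laplacian eigenvalue optimization is due to Sun et al. (2006) and Göring et al. (2008). Göring et al. (2011) defined the rotational dimension, proved that it is minor-monotone, characterized the values up to 2, and bounded it by the tree-width plus one. Our folding step follows their folding around separators. Gomyou (2020) treats graphs with large cliques and chordal graphs. To our knowledge, no constant bound was known for planar graphs, and the values 3 and 4 had not been characterized.

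**Eigenspaces and topology.** We use the kernel structure found by van der Holst et al. (1999) and Pendavingh (1998), including Pendavingh's passage to a subspace of the kernel. The Borsuk–Ulam strategy comes from Lovász and Schrijver (1998) and van der Holst and Pendavingh (2009). Kaluža and Tancer (2022) proved $\mu\le\sigma$, and their result contains the case $t(M)=3$ of our Thm. 3. The link between the Strong Arnold Property and uniqueness of Gram matrices appears in Laurent and Varvitsiotis (2014).

## 3 Unfolding as Coordinate-wise Optimization

**Notation.** Let $G=([n],E)$ be a connected graph with $n\ge2$, a probability vector $s$ on its vertices, and edge lengths $\ell_{ij}\ge0$. An embedding is a matrix $Z\in\mathbb R^{n\times n}$ with rows $z_i$, and $d_{ij}:=\|z_i-z_j\|$. MVU is the problem
$$\max_Z\ \operatorname{Var}_s(Z):=\tfrac12\sum_{i,j}s_is_jd_{ij}^2\qquad\text{s.t. } d_{ij}\le\ell_{ij}\ \ (ij\in E).\tag{1}$$
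We call $Z$ *centered* if $s^\top Z=0$. The *rotational dimension* $\operatorname{rotdim}(G)$ is the least $k$ such that, for all $s$ and $\ell$, Eqn. 1 has a centered optimum of rank at most $k$.

A vertex set $C$ is *connected* if it induces a connected subgraph, and $N(C)$ is its set of neighbors outside $C$. Let $\mathcal M(G)$ be the set of symmetric matrices $M$ that have exactly one negative eigenvalue, counted with multiplicity, and satisfy $M_{ij}<0$ for $ij\in E$ and $M_{ij}=0$ for all other $i\ne j$.

### 3.1 A contrastive loss for unfolding

We treat edges as positive pairs and all pairs as negative pairs. For a temperature $\tau>0$, define
$$\mathcal L_\tau(Z):=\tau\sum_{ij\in E}e^{(d_{ij}^2-\ell_{ij}^2)/\tau}-\operatorname{Var}_s(Z).$$
Given pairwise importance $\alpha\in\mathbb R_{\ge0}^E$, let $\Lambda_\alpha:=\sum_{ij\in E}\alpha_{ij}(e_i-e_j)(e_i-e_j)^\top$. The contrastive covariance and its energy are
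$$X_\alpha:=\operatorname{diag}(s)-ss^\top-\Lambda_\alpha,\qquad \mathcal E_\alpha(Z):=\operatorname{tr}(Z^\top X_\alpha Z).$$
Tian's reformulation takes the following form for this loss.

**Theorem 1 (Min player).** *Let $\mathcal R(\alpha):=-\sum_{ij\in E}\alpha_{ij}(\ell_{ij}^2+\tau\log\alpha_{ij}-\tau)$. Then $-\mathcal L_\tau(Z)=\min_{\alpha\ge0}\,[\mathcal E_\alpha(Z)-\mathcal R(\alpha)]$, with unique minimizer*
$$\alpha_{ij}(Z)=e^{(d_{ij}^2-\ell_{ij}^2)/\tau}>0.$$
*The gradient of $\mathcal L_\tau$ with respect to $ZZ^\top$ is $-X_{\alpha(Z)}$.*

All proofs are in the Appendix.

### 3.2 The max player is PCA

**Theorem 2 (Max player).** *$\mathcal L_\tau$ has a centered minimizer. For any such $Z$, with $\alpha=\alpha(Z)$:*

- *the columns of $Z$ lie in the top eigenspace of $X_\alpha$, whose eigenvalue is $0$;*
- *the matrix $M:=\Lambda_\alpha-\operatorname{diag}(s)$ belongs to $\mathcal M(G)$, and $MZ=0$.*

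*As $\tau\to0$, centered minimizers stay bounded, and each of their limit points solves Eqn. 1.*

**Relation to the semidefinite dual.** The dual of Eqn. 1 also weights the edges, but those weights may vanish. Even in a planar triangulation they can be supported on a star, where the eigenspace can have dimension $n-2$. The min player keeps every edge in the matrix, and a rank bound proved at positive temperature survives the limit.

## 4 The Dimension of an Unfolded Graph is Topological

We recall two invariants. A matrix $M\in\mathcal M(G)$ has the *Strong Arnold Property* (SAP) if no nonzero symmetric $W$ with $MW=0$ vanishes on the diagonal and on $E$. The number $\mu(G)$ is the largest corank of such a matrix. One has $\mu(G)\le3$ iff $G$ is planar (Colin de Verdière, 1990), and $\mu(G)\le4$ iff $G$ is linklessly embeddable (Lovász and Schrijver, 1998).

A continuous map from a finite CW complex to $\mathbb R^q$ is *even* if the following holds for any two cells lying in disjoint subcomplexes. Their images are disjoint if their dimensions sum to less than $q$, and have even intersection number if the sum is $q$. The number $\sigma(G)$ is the least $q$ such that every finite CW complex with 1-skeleton $G$ has an even map to $\mathbb R^q$. By van der Holst and Pendavingh (2009),
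$$\sigma(G)\le k\iff\mu(G)\le k\qquad\text{for }k\le4.\tag{2}$$

### 4.1 Folding around a hinge

Positive weights alone do not make the eigenspace small, since $G$ itself may be a star. We isolate this obstruction.

**Definition 1.** Fix $M\in\mathcal M(G)$. A connected set $C$ is *critical* if the principal submatrix $M[C]$ has least eigenvalue $0$. The critical sets with $N(C)=S$ are the *leaves* of $S$, and $S$ is a *hinge* if it has at least three leaves. Let $t(M)$ be the largest number of leaves of a hinge, or $3$ if there is no hinge.

**Lemma 1 (Folding).** *With $M$ as in Thm. 2, $\mathcal L_\tau$ has a centered minimizer of rank at most $\operatorname{corank}M-t(M)+3$.*

What remains after one fold is controlled by topology, without any use of SAP.

**Theorem 3.** *Every $M\in\mathcal M(G)$ satisfies $\operatorname{corank}M-t(M)+3\le\sigma(G)$.*

### 4.2 A two-sided bound

**Theorem 4 (Rotational dimension).** *For every connected graph $G\neq K_{3,3}$,*
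$$\mu(G)\le\operatorname{rotdim}(G)\le\sigma(G).$$
*In the remaining case, $\operatorname{rotdim}(K_{3,3})=3$.*

Together with Eqn. 2, this gives:

**Corollary 1.** *A connected graph has rotational dimension at most 3 iff it is planar or equals $K_{3,3}$. It has rotational dimension at most 4 iff it is linklessly embeddable.*

**Remark.** The value for $K_{3,3}$ follows from a standard rank bound, and we do not claim it as new. The same graph is the exception in Pendavingh's (1998) bound on $\mu$ by the number of edges.

A 3-connected planar graph has no hinge, since a hinge would give a $K_{3,3}$ minor. For such graphs, *every* centered minimizer of $\mathcal L_\tau$ has rank at most 3, at every temperature. In this case the corank bound of van der Holst (1995) can replace Thm. 3.

## 5 How Flattening Depends on Holes and Dimension

A *domain* is a compact connected $d$-dimensional submanifold $D\subset\mathbb R^d$ with smooth boundary. A map is *short* if it is 1-Lipschitz for the intrinsic distance $\delta$. For a probability measure $\nu$ on $D$, continuum MVU with output space $\mathbb R^k$ is
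$$V_k(D):=\max_{f:D\to\mathbb R^k\text{ short}}\operatorname{Var}_\nu(f),\qquad \operatorname{Var}_\nu(f):=\tfrac12\iint\|f(x)-f(y)\|^2\,d\nu\,d\nu.$$
The maximum exists by Arzelà–Ascoli. Let $V_\infty:=\sup_kV_k$, which is also the supremum over short maps into Hilbert space. The flattening conjecture implies that $V_p(D)=V_d(D)$ for every ambient dimension $p>d$.

### 5.1 Planar domains

**Theorem 5 (Three dimensions suffice).** *For every domain $D\subset\mathbb R^2$ and every $\nu$, we have $V_3(D)=V_\infty(D)$.*

If $D$ is simply connected, there is a unique constant-speed shortest path $\gamma_x:[0,1]\to D$ from a given point $b$ to $x$. Write $\log_bx:=\gamma_x'(0)\in\mathbb R^2$.

**Theorem 6 (No holes).** *Let $D\subset\mathbb R^2$ be simply connected, let $\nu$ have full support, and let $b$ minimize $\int\delta(b,x)^2d\nu(x)$. Up to isometry, $\log_b$ is the unique variance maximizer among short maps into Hilbert space.*

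**Theorem 7 (One hole).** *There is a domain $D\subset\mathbb R^2$, homeomorphic to an annulus, with $V_2(D)<V_3(D)$ for the uniform measure.*

Intuitively, two heavy regions hold the diagonal of a square taut, and this diagonal acts as a hinge. The two halves of the square and a weighted handle are three leaves. They can balance only by pointing in three different directions.

### 5.2 Higher dimensions

**Theorem 8 (No bound).** *For all $d\ge3$ and $m\ge4$, there is a domain $D\subset\mathbb R^d$, homeomorphic to a ball, with $V_{m-1}(D)<V_m(D)$ for the uniform measure.*

Thus for every $d\ge2$ there is a flat $d$-dimensional manifold on which *no* optimal unfolding in $\mathbb R^p$, $p>d$, is flat.

## 6 Conclusion and Future Work

Viewing MVU as a contrastive problem reduces its output dimension to an eigenspace of a graph with positive weights. This characterizes rotational dimensions three and four, and gives the sharp bound of three for planar domains. The flattening conjecture holds for simply connected planar domains and fails in general for every $d\ge2$.

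**Future work.** We do not know whether $\operatorname{rotdim}(G)=\mu(G)$ when $\mu(G)\ge5$. Also, Thm. 5 provides one optimum in $\mathbb R^3$. We have not shown that all optima on a planar domain with holes are at most three-dimensional.

## A Proofs

Lemmas 2–4 are stated and proved in Appendix B.

### A.1 Section 3

**Proof of Theorem 1.** We have $\mathcal E_\alpha(Z)=\operatorname{Var}_s(Z)-\sum_E\alpha_{ij}d_{ij}^2$. Each $\alpha_{ij}$ therefore minimizes the strictly convex function
$$a\mapsto a(\ell_{ij}^2-d_{ij}^2)+\tau(a\log a-a).$$
The minimum is at the stated value and equals $-\tau\alpha_{ij}(Z)$. Since $d_{ij}^2$ and $\operatorname{Var}_s$ are linear in $ZZ^\top$, the chain rule gives the gradient. ∎

**Proof of Theorem 2.** Put $u:=\max_E(d_{ij}^2-\ell_{ij}^2)$ and $\bar\ell:=\max_E\ell_{ij}$. Connectivity gives $\operatorname{Var}_s(Z)\le n^2(u+\bar\ell^2)$. Hence, when $u\ge0$,
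$$\mathcal L_\tau(Z)\ge \frac{u^2}{2\tau}-n^2(u+\bar\ell^2).\tag{3}$$
So $\mathcal L_\tau$ is coercive on centered embeddings. It is translation invariant, and thus has a centered minimizer $Z$.

Stationarity gives $X_\alpha Z=0$. For $\varepsilon>0$, the matrix $ZZ^\top+\varepsilon xx^\top$ is the Gram matrix of an embedding, so $x^\top X_\alpha x\le0$ for every $x$. This proves the first item.

The matrix $M=-X_\alpha-ss^\top$ has at most one negative eigenvalue, and $\mathbf 1^\top M\mathbf 1=-1$. Its edge entries are $-\alpha_{ij}<0$. Thus $M\in\mathcal M(G)$, and $MZ=0$ because $Z$ is centered.

Finally, let $Z^*$ solve Eqn. 1. Then
$$-\operatorname{Var}_s(Z)\le\mathcal L_\tau(Z)\le\mathcal L_\tau(Z^*)\le\tau|E|-\operatorname{Var}_s(Z^*).$$
With Eqn. 3 this gives $\max(u,0)\to0$ as $\tau\to0$. So the minimizers stay bounded, and their limit points are feasible with variance at least $\operatorname{Var}_s(Z^*)$. ∎

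### A.2 Section 4

For a hinge $S$, let $K_S:=\{x\in\ker M:x|_S=0\}$. By Lemma 2, its elements are the vectors $\sum_ac_ap_a$ with $\sum_ac_a=0$. Here $p_a$ is positive on the leaf $C_a$ and zero elsewhere.

**Proof of Lemma 1.** Let $k=\operatorname{corank}M$ and $t=t(M)$. If there is no hinge, $Z$ itself has rank at most $k$. Otherwise take a hinge $S$ with $t$ leaves, so that $K_S$ has codimension $k-t+1$ in $\ker M$.

After rotating the output coordinates, $Z=[Z',Z'']$, where $Z'$ has at most $k-t+1$ columns and the columns of $Z''$ lie in $K_S$. Thus $Z''=\sum_ap_ac_a^\top$ for vectors $c_a$ with $\sum_ac_a=0$. Each $\|c_a\|$ is at most the sum of the other norms, so there is a closed planar polygon with these side lengths. That is, there are $\tilde c_a\in\mathbb R^2$ with $\|\tilde c_a\|=\|c_a\|$ and $\sum_a\tilde c_a=0$.

Replace $Z''$ by $\sum_ap_a\tilde c_a^\top$. No edge joins two leaves, so all edge lengths and all row norms are unchanged. The new columns $x$ lie in $\ker M$, so $s^\top x=-\mathbf 1^\top Mx=0$. The new embedding is therefore centered and has the same loss. Its rank is at most $k-t+3$. ∎

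**Proof of Theorem 3.** Let $r=\operatorname{corank}M-t(M)+3$, and assume $r\ge1$. Let $\Delta$ be the poset of ordered pairs $(A,B)$ of disjoint nonempty connected vertex sets, ordered by inclusion in each entry. Its order complex $|\Delta|$ has the involution $(A,B)\mapsto(B,A)$. By Lemma 3, it suffices to construct an equivariant map $\mathbb S^{r-1}\to|\Delta|$.

*Step 1: a generic subspace.* For a hinge $S$ and two of its leaves $C_a,C_b$, the subspace of $K_S$ where $c_a=c_b=0$ has dimension at most $t(M)-3$. There are finitely many such subspaces. Choose an $r$-dimensional $L\subseteq\ker M$ that meets each of them only in $0$. Then $\dim(L\cap K_S)\le2$ for every hinge. We select leaves as follows.

- If the dimension is 1, select two leaves on which a spanning vector has opposite signs.
- If it is 2, the functionals $c_a$ on $L\cap K_S$ are pairwise independent and sum to zero. By Carathéodory's theorem, three of them have a vanishing convex combination. Its coefficients are positive by pairwise independence. Select these three leaves.

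In both cases every nonzero $x\in L\cap K_S$ takes both signs on the union $U_S$ of the selected leaves.

*Step 2: anchor sets.* Write $\operatorname{supp}_\pm x=\{i:\pm x_i>0\}$. For nonzero $x\in L$, define
$$A(x):=\begin{cases}U_S\cap\operatorname{supp}_+x&\text{if }x\in K_S\text{ for a hinge }S,\\ \operatorname{supp}_+x&\text{otherwise.}\end{cases}$$
The hinge is unique by Lemma 2, and $A(x)$ depends only on the sign vector of $x$.

Order sign vectors by $x\preceq y$ if $\operatorname{supp}_\pm x\subseteq\operatorname{supp}_\pm y$. Then $x\preceq y$ implies $A(x)\subseteq A(y)$. Indeed, if $y\in K_S$, then $x$ vanishes on $S$ and also lies in $K_S$. Otherwise $A(y)=\operatorname{supp}_+y$.

*Step 3: contractible targets.* Let
$$\Gamma(x):=\{(A,B)\in\Delta: A\supseteq A(x),\ B\supseteq A(-x)\}.$$
If $A(x)$ and $A(-x)$ are both connected, then $\Gamma(x)$ has a least element and is contractible.

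Otherwise $x\in K_S$ for a hinge $S$, by Lemma 2. After possibly negating $x$, the set $A(x)$ consists of two leaves and $A(-x)$ is one leaf. For $(A,B)\in\Gamma(x)$, connectivity of $A$ forces $A\cap S\ne\emptyset$. Every vertex of $S$ has a neighbor in every leaf, so all three pairs in
$$(A,B)\ \ge\ \big(A(x)\cup(A\cap S),\,A(-x)\big)\ \le\ \big(A(x)\cup S,\,A(-x)\big)$$
belong to $\Gamma(x)$. They define order-preserving self-maps of $\Gamma(x)$, and pointwise comparable maps of this kind are homotopic. The identity is thus homotopic to a constant, and $\Gamma(x)$ is again contractible.

*Step 4: the map.* The coordinate hyperplanes cut the unit sphere of $L$ into a regular cell complex, whose cells are indexed by the nonzero sign vectors. The simplices of its barycentric subdivision are the chains $x_0\prec\dots\prec x_j$. Assign to such a chain the target $|\Gamma(x_0)|$. By Step 2, this contains the targets of all its faces.

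Proceed by increasing dimension. Extend the map over one simplex of each antipodal pair, using contractibility of its target, and define it on the other by symmetry. This gives the equivariant map. ∎

**Proof of Theorem 4.** *Upper bound.* By Lemma 1 and Thm. 3, each $\mathcal L_\tau$ has a centered minimizer of rank at most $\sigma(G)$. By Thm. 2, a limit point as $\tau\to0$ solves Eqn. 1, and it obeys the same rank bound.

*Lower bound.* Take $M\in\mathcal M(G)$ with SAP and corank $\mu(G)$. The set $\mathcal U:=\{u>0:Mu<0\}$ is open and contains the Perron vector. For $u\in\mathcal U$, put
$$M_u:=\operatorname{diag}(u)\,M\operatorname{diag}(u),\qquad s:=-M_u\mathbf 1>0,$$
and scale $u$ so that $s$ sums to 1. Then $M_u\in\mathcal M(G)$ has SAP and corank $\mu(G)$. Moreover $M_u=\Lambda_\alpha-\operatorname{diag}(s)$ with $\alpha_{ij}=-(M_u)_{ij}>0$.

Let the columns of $Z_0$ be a basis of $\ker M_u$, and let $\ell$ be the edge lengths of $Z_0$. The space $s^\perp$ is the $M_u$-orthogonal complement of $\mathbf 1$, and $\mathbf 1^\top M_u\mathbf 1<0$. So the quadratic form of $M_u$ is nonnegative on $s^\perp$, and vanishes there exactly on $\ker M_u$. For centered feasible $Z$,
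$$\operatorname{Var}_s(Z)=\sum_E\alpha_{ij}d_{ij}^2-\operatorname{tr}(Z^\top M_uZ)\le\sum_E\alpha_{ij}\ell_{ij}^2.$$
Equality holds for $Z_0$. Hence every centered optimum $Z$ has $M_uZ=0$ and $d_{ij}=\ell_{ij}$ on $E$.

Put $W:=ZZ^\top-Z_0Z_0^\top$ and $y_i:=W_{ii}$. Then $M_uW=0$, and $2W_{ij}=y_i+y_j$ on $E$. The diagonal of $M_uW=0$ reads $\sum_j(M_u)_{ij}(y_i+y_j)=0$ for each $i$. This is $H_uy=0$, where
$$H_u:=\sum_{ij\in E}M_{ij}u_iu_j(e_i+e_j)(e_i+e_j)^\top+\sum_i\tfrac12M_{ii}u_i^2(2e_i)(2e_i)^\top.$$
If $H_u$ is invertible, then $y=0$, and SAP gives $W=0$. Every centered optimum then has rank $\mu(G)$. It remains to arrange that $\det H_u$ is a nonzero polynomial in $u$.

**Case 1: $G$ is not bipartite, or some $M_{ii}\ne0$.** The vectors $e_i+e_j$ ($ij\in E$) and $2e_i$ ($M_{ii}\ne0$) span $\mathbb R^n$. By Cauchy–Binet, $\det H_u$ is a sum over the bases $\mathcal B$ drawn from these vectors. Each term is a nonzero constant times the monomial with exponent vector $\sum_{v\in\mathcal B}v$. Choose $\omega$ so that the weights $\omega^\top v$ are distinct. A matroid with distinct weights has a unique basis of maximum weight, and the monomial of this basis cannot cancel.

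**Case 2: $G$ is bipartite and $M$ has zero diagonal.** The spectrum of $M$ is symmetric, so $M$ has rank 2. Its off-diagonal block has rank one and no zero row or column. Hence $G=K_{a,b}$, say with $a\le b$, and $M=-(vw^\top+wv^\top)$. Here $v$ and $w$ are positive on the first and second side respectively, and zero elsewhere.

If $a\le2$, choose $z\ne0$ supported on the first side, with $v_1z_2+v_2z_1=0$ when that side is $\{1,2\}$. Replacing $w$ by $w+\varepsilon z$ preserves the off-diagonal entries, the rank and the signature, and creates a nonzero diagonal entry. SAP is the injectivity of a linear map that depends continuously on $M$, so it persists for small $\varepsilon$. Case 1 now applies.

If $b\ge4$, take four vertices $i,j,k,l$ on the second side. The vectors $x=e_i/w_i-e_j/w_j$ and $x'=e_k/w_k-e_l/w_l$ lie in $\ker M$, and $xx'^\top+x'x^\top$ violates SAP. Only $a=b=3$ remains.

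*The graph $K_{3,3}$.* Here Eqn. 1 is a semidefinite program on $s^\perp$ with nine constraints and a compact feasible set. It has an optimum of rank $r$ with $r(r+1)/2\le9$ (Pataki, 1998), so $r\le3$. Minor-monotonicity and a $K_4$ minor give the reverse bound. ∎

### A.3 Section 5

**Proof of Theorem 5.** Take a dense sequence $x_1,x_2,\dots$ of distinct interior points. Join each pair among the first $n$ by a polygonal path in $D$ of length at most $\delta(x_i,x_j)+1/n$. The union of these paths is a connected plane graph with straight edges, whose vertices include $x_1,\dots,x_n$. Give the edges their Euclidean lengths. Define $s$ by moving the mass at each point of $D$ to a nearest $x_i$, $i\le n$.

The distances moved tend to zero uniformly, so $\operatorname{Var}_s(f)-\operatorname{Var}_\nu(f)\to0$ uniformly over short maps $f$. Every short map is feasible for the graph problem. By Corollary 1, this problem has an optimum in $\mathbb R^3$. Its variance is at least $V_\infty-o(1)$, and its values $z_i^{(n)}$ at the points $x_i$ satisfy
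$$\|z^{(n)}_i-z^{(n)}_j\|\le\delta(x_i,x_j)+1/n.\tag{4}$$

Translate so that $z_1^{(n)}=0$, and pass to a subsequence along which every $z_i^{(n)}$ converges. The limit extends to a short map $g:D\to\mathbb R^3$. Comparing with a fixed finite net and using Eqn. 4 gives $\max_{i\le n}\|z_i^{(n)}-g(x_i)\|\to0$. Hence $\operatorname{Var}_\nu(g)=V_\infty$. ∎

**Proof of Theorem 6.** We compare variances at a barycenter, a standard device in nonpositive curvature (see Izeki and Nayatani, 2005). The space $(D,\delta)$ is CAT(0), and its geodesics are $C^1$ (Alexander et al., 1993). Therefore
$$\|\gamma_x(t)-\gamma_y(t)\|\le\delta(\gamma_x(t),\gamma_y(t))\le t\,\delta(x,y).$$
Dividing by $t$ and letting $t\to0$ shows that $\log_b$ is short. Also $\|\log_bx\|=\delta(b,x)$.

Since the boundary is smooth, intrinsic angles equal Euclidean angles. Let $v$ point from $b$ into the interior of $D$. By the first variation formula (Bridson and Haefliger, 1999, II.3.6), the right derivative of $\delta(b+tv,x)^2$ at $t=0$ is $-2\langle\log_bx,v\rangle$. Minimality of $b$ and dominated convergence give $\int\langle\log_bx,v\rangle\,d\nu\le0$.

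If $b\in\partial D$, take $v$ to be the inward normal. The integrand is then continuous, nonnegative and not identically zero, which contradicts full support. So $b$ is interior and $\int\log_b\,d\nu=0$.

For any short $f$, translated so that $f(b)=0$,
$$\operatorname{Var}_\nu(f)\le\int\|f\|^2d\nu\le\int\delta(b,x)^2d\nu=\operatorname{Var}_\nu(\log_b).$$
Equality forces $\|f(x)\|=\delta(b,x)$ everywhere, and hence $f(\gamma_x(t))=tf(x)$. For small $t$, the points $\gamma_x(t)=b+t\log_bx$ lie in a disc around $b$ inside $D$. Thus $\|f(x)-f(y)\|\le\|\log_bx-\log_by\|$. The two variances agree, so this is an equality for all $x,y$. ∎

**Proof of Theorem 7.** *Step 1: a polyhedral model.* Let $Q(p,r)$ be the $\ell_1$-ball with center $p$ and radius $r$, which has area $2r^2$. Set
$$Q=Q((0,0),1),\qquad Q_\pm=Q((\pm3,0),2),\qquad Q_0=Q((0,\tfrac94),\tfrac14),$$
and $c_\pm=(\pm1,0)$, $c_0=(0,2)$. Let $Y$ be the union of these four squares and the polygonal cord through $c_+,(1,2),c_0,(-1,2),c_-$. Each half of the cord has length 3, and $Y$ is homotopy equivalent to a circle. Give $Y$ its intrinsic distance and normalized area measure.

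*Step 2: an upper bound.* Let $f$ be short on $Y$. Translate so that $f(c_\pm)=\pm ae$, where $e$ is a unit vector and $0\le a\le1$. The parallelogram identity gives
$$\|f(p)\|^2=\tfrac12\|f(p)-f(c_+)\|^2+\tfrac12\|f(p)-f(c_-)\|^2-a^2.$$
Using it on $Q$ and at $c_0$, together with the triangle inequality, we get
$$\|f(p)\|^2\le\begin{cases}\|p\|^2+1-a^2&p\in Q,\\ (a+\|p-c_\pm\|)^2&p\in Q_\pm,\\ \big(\sqrt{9-a^2}+\|p-c_0\|\big)^2&p\in Q_0.\end{cases}\tag{5}$$
Let $B(a)$ be the area integral of the right side. The areas are $2$, $8+8$ and $1/8$, and $\|p-c_0\|\le1/2$ on $Q_0$. So $B'(a)\ge-4a+32a-a/2$, and $B$ is strictly increasing. Therefore
$$\operatorname{area}(Y)\operatorname{Var}(f)\le\int_Y\|f\|^2\le B(1).$$
Equality holds iff $a=1$, Eqn. 5 is tight everywhere, and $\int_Yf=0$.

*Step 3: equality needs three dimensions.* Tightness with $a=1$ forces
$$f(p)=\begin{cases}xe+|y|\,n(p)&p=(x,y)\in Q,\\ \pm(1+\|p-c_\pm\|)\,e&p\in Q_\pm,\\ (\sqrt8+\|p-c_0\|)\,n_0&p\in Q_0,\end{cases}$$
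where $n(p)$ and $n_0$ are unit vectors orthogonal to $e$. The $e$-component of $\int_Yf$ vanishes by symmetry. The remaining condition is
$$\int_Q|y|\,n(p)\,dp+\kappa n_0=0,\qquad \kappa:=\int_{Q_0}\big(\sqrt8+\|p-c_0\|\big)\,dp\in(0,\tfrac12).\tag{6}$$
The integral of $|y|$ over each half of $Q$ is $1/3$.

In $\mathbb R^2$, continuity makes $n=\pm n_0$ constant on each open half of $Q$. The first term of Eqn. 6 then has norm $0$ or $2/3$, so Eqn. 6 fails.

In $\mathbb R^3$, the numbers $1/3,1/3,\kappa$ are the sides of a triangle. So there are unit vectors in $e^\perp$ with $n_+/3+n_-/3+\kappa n_0=0$. Use $n_+$ and $n_-$ on the two halves of $Q$. Map each half of the cord by arclength onto the segment from $\pm e$ to $\sqrt8\,n_0$, which has length 3. This map $f$ is short and attains equality. Since $V_2(Y)$ is attained, $\operatorname{Var}(f)>V_2(Y)$.

*Step 4: thickening.* Write $Y$ as a union of four squares and four segments. Any two of these convex pieces share at most one point, which we call a junction. Within a small distance $\varepsilon$ of each junction, precompose $f$ with the radial map $r\mapsto\max(0,r-\varepsilon^2)/(1-\varepsilon)$. Then multiply the whole map by $1-\varepsilon$.

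The result is short, is constant near each junction, and tends uniformly to $f$ as $\varepsilon\to0$. Fix $\varepsilon$ so that its variance exceeds $V_2(Y)$. Extend it to a thin neighborhood of each piece by nearest-point projection. These neighborhoods overlap only near junctions, where the extensions agree. Lemma 4 now gives a domain $D$ with $V_2(D)<V_3(D)$. As a regular neighborhood of $Y$ in the plane, $D$ is an annulus. ∎

**Proof of Theorem 8.** Let $v$ be the variance of the uniform distribution on the vertices of a regular unit simplex in $\mathbb R^m$. Let $v'$ be the largest variance of $m+1$ equally weighted points in $\mathbb R^{m-1}$ with mutual distances at most 1. These distances cannot all equal 1, so $v'<v$ by compactness. Fix a small $\varepsilon>0$ with $(1-2\varepsilon)^2v>v'$.

*Step 1: a complex containing $K_{m+1}$.* A Schlegel diagram of the cyclic 4-polytope with $m+1$ vertices triangulates a tetrahedron in $\mathbb R^3\subseteq\mathbb R^d$, and its 1-skeleton is $K_{m+1}$. Collapse all 3-simplices, one at a time, through free triangles. This leaves a 2-complex $P$ containing every edge.

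Apply a diffeomorphism of $\mathbb R^d$, supported in small disjoint balls around the edge midpoints, that lengthens all edges to a common length. Rescale so that this length is 1.

Send the vertices to a regular simplex of side $1-\varepsilon$ in $\mathbb R^m$. Map each edge to the corresponding side, constantly near its ends and with speed at most $1-\varepsilon/2$. Nearest-point projection onto a smooth arc has Lipschitz constant close to 1 near the arc. So this map extends to a bounded, locally 1-Lipschitz map $F_0$ on an open neighborhood $U$ of the 1-skeleton, constant near each vertex.

*Step 2: lengthening the triangles.* In the interior of each triangle, choose a smooth simple closed curve $\gamma$ such that $\gamma$ and the part of the triangle outside it lie in $U$. Choose a thin tube $\gamma\times B\subset U$, where $B$ is a $(d-1)$-ball, in which the triangle appears as $\gamma\times I$ for a diameter $I$ of $B$. Take these tubes disjoint from each other, from the edges and from the other triangles.

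In each tube apply $\mathrm{id}\times\psi$, where $\psi$ is a diffeomorphism of $B$ that is the identity near $\partial B$ and carries $I$ to an arc of length at least $T$. On a thin neighborhood of this arc there is a function with values in $[0,1]$ and gradient $O(1/T)$, equal to 1 near the outer end and 0 near the inner end. Pull it back by the projection $\gamma\times B\to B$, whose Lipschitz constant does not depend on $T$.

Extend these functions by 1 on the outer parts and by 0 on the inner discs. This gives a function $\chi$ on a neighborhood of the deformed complex, with $\|\nabla\chi\|=O(1/T)$. The map $\chi F_0$, taken to be zero near the inner discs, is locally $(1+O(1/T))$-Lipschitz. Divide it by this constant and take $T$ large. The resulting map $F$ is locally 1-Lipschitz, is constant near each vertex, and sends the vertices to a regular simplex of side at least $1-2\varepsilon$.

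*Step 3: adding mass.* Let $Y$ be the deformed complex together with congruent $d$-cubes of small diameter $\rho$, centered at its vertices. Both diffeomorphisms are the identity on these cubes, and $F$ is constant on each of them. The cubes carry all the volume of $Y$, so $\operatorname{Var}_Y(F)\ge(1-2\varepsilon)^2v$.

A short map on $Y$ keeps any two vertices within distance 1, so $V_{m-1}(Y)\le v'+O(\rho)$. For small $\rho$, Lemma 4 gives a regular neighborhood $D$ with $V_{m-1}(D)<V_m(D)$.

It remains to identify $D$. Undo the diffeomorphisms. Each small cube is a cone from its center and collapses onto the subcone in which it meets $P$. So both $Y$ and the original tetrahedron collapse to $P$. Regular neighborhoods are unchanged, up to homeomorphism, by collapses (Rourke and Sanderson, 1972, Ch. 3). Hence $D$ is a ball. ∎

## B Other Lemmas

The first lemma is essentially known (van der Holst et al., 1999; Pendavingh, 1998). We include a proof in the form we use.

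**Lemma 2 (Kernel structure).** *Let $M\in\mathcal M(G)$, and let $\pi>0$ be an eigenvector for its negative eigenvalue. For a critical set $C$, let $p_C$ be the positive null vector of $M[C]$, extended by zero and scaled so that $\pi^\top p_C=1$.*

1. *If $S$ is a hinge with leaves $C_1,\dots,C_t$, then these are components of $G-S$, and $K_S=\{\sum_ac_ap_{C_a}:\sum_ac_a=0\}$.*
2. *A nonzero $x\in\ker M$ lies in $K_S$ for at most one hinge $S$. If it lies in none, then $\operatorname{supp}_+x$ and $\operatorname{supp}_-x$ are nonempty and connected.*

*Proof.* The vectors $\pi$ and $p_C$ exist and are unique up to scale by Perron–Frobenius. The matrix $M$ is positive semidefinite on the invariant subspace $\pi^\perp$. Applying this to $u-v$ gives the following.

$(*)$ Suppose $u,v\ge0$ have disjoint, nonadjacent supports, $\pi^\top u=\pi^\top v=1$, $u^\top Mu\le0$ and $v^\top Mv\le0$. Then both forms vanish, and $Mu=Mv$.

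For critical $C$, the vector $Mp_C$ has support exactly $N(C)$. By $(*)$, disjoint nonadjacent critical sets therefore have the same neighborhood.

(1) A connected set with neighborhood $S$ is a component of $G-S$. By $(*)$, $p_{C_a}-p_{C_b}\in K_S$. Conversely, let $x\in K_S$ be nonzero on a component $C$ of $G-S$. Then $M[C]\,x|_C=0$, so the least eigenvalue of $M[C]$ is at most 0. Apply $(*)$ to its Perron vector and a leaf other than $C$. This shows that $C$ is critical with $N(C)=S$. So $C$ is a leaf and $x|_C$ is a multiple of $p_C$. Finally, $\pi^\top x=0$ gives $\sum_ac_a=0$.

(2) For nonzero $x\in K_S$, part (1) gives $S=N(\operatorname{supp}x)$, which proves uniqueness. Every nonzero $x\in\ker M$ takes both signs, since $\pi^\top x=0$.

Suppose $\operatorname{supp}_+x$ is disconnected. Let $C$ be one of its components, and let $u$ equal $x$ on $C$ and zero elsewhere. From $Mx=0$,
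$$u^\top Mu=-\sum_{i\in C,\ j\in\operatorname{supp}_-x}x_iM_{ij}x_j\le0.$$
By $(*)$, equality holds for every such $C$. So no edge joins $\operatorname{supp}_+x$ to $\operatorname{supp}_-x$. On each component $C$ of $\operatorname{supp}x$, the restriction of $x$ is then a null vector of $M[C]$ of constant sign, and $C$ is critical. There are at least three components, and they share one neighborhood $S$. Thus $S$ is a hinge and $x\in K_S$. The same argument applies to $-x$. ∎

**Lemma 3 (Borsuk–Ulam step).** *If there is an equivariant map $\mathbb S^{r-1}\to|\Delta|$, then $\sigma(G)\ge r$.*

*Proof.* We use the closure construction of van der Holst and Pendavingh (2009). For a CW complex $\mathcal C$ with 1-skeleton $G$, let $\mathcal C[A]$ be the largest subcomplex whose vertices lie in $A$. Start from $G$. For $j=1,\dots,n$ in turn, and for every connected $A$, attach $(j+1)$-cells that kill $\pi_j(\mathcal C[A])$. Finitely many suffice, by the Hurewicz theorem when $j\ge2$. In the resulting finite complex, $\mathcal C[A]$ is $n$-connected for every connected $A$.

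Let $\mathcal P:=\bigcup_{(A,B)\in\Delta}\mathcal C[A]\times\mathcal C[B]$, with the free involution that swaps the factors. Assign to a chain $(A_0,B_0)<\dots<(A_j,B_j)$ the $n$-connected target $\mathcal C[A_j]\times\mathcal C[B_j]$. Since $\dim|\Delta|\le n$, extension by increasing dimension gives an equivariant map $|\Delta|\to\mathcal P$.

Suppose $q:=\sigma(G)\le r-1$. By restriction and composition, we obtain an equivariant map $\mathbb S^q\to\mathcal P$. Let $\lambda$ be the line bundle on $\mathcal P/\mathbb Z_2$ associated with the double cover. It pulls back to the tautological bundle on $\mathbb{RP}^q$, so $w_1(\lambda)^q\ne0$.

On the other hand, let $h:\mathcal C\to\mathbb R^q$ be even. The map $(p,p')\mapsto h(p)-h(p')$ is a section of $\lambda^{\oplus q}$ with no zero on the $(q-1)$-skeleton. Its mod 2 obstruction cocycle assigns to each $q$-cell the intersection number of the two factors, so the cocycle is zero. It represents $w_q(\lambda^{\oplus q})=w_1(\lambda)^q$, a contradiction. ∎

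**Lemma 4 (Thickening).** *Let $Y$ be the image of a compact connected polyhedron of positive volume under a diffeomorphism of $\mathbb R^d$. Let $F$ be a locally 1-Lipschitz map from an open neighborhood of $Y$ to $\mathbb R^m$, with $\operatorname{Var}_Y(F)>V_k(Y)$. Then $Y$ has a regular neighborhood $D$ with smooth boundary such that $V_m(D)>V_k(D)$. All measures here are normalized volume.*

*Proof.* Triangulate a large cube with the polyhedron as a full subcomplex in its interior. Consider the simplicial function that is 0 on the polyhedron and 1 on all other vertices. Its small sublevel sets are regular neighborhoods, and in each of them every point is joined to the polyhedron by a segment. Round their corners and apply the diffeomorphism. This gives smooth regular neighborhoods $D_j\supset Y$ that shrink to $Y$ and have uniformly bounded intrinsic diameters.

Short maps on $D_j$ therefore have uniformly bounded oscillation. Since $\operatorname{vol}(D_j\setminus Y)\to0$, we have $\operatorname{Var}_{D_j}(f)-\operatorname{Var}_Y(f)\to0$ uniformly over such maps. A short map on $D_j$ restricts to a short map on $Y$, so
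$$V_k(D_j)\le V_k(Y)+o(1).$$
For large $j$, the map $F$ is defined and short on $D_j$, so $V_m(D_j)\ge\operatorname{Var}_Y(F)-o(1)$. Take $D=D_j$ with $j$ large. ∎
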